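# The Optimal Privacy Exponent of Exact Distributed Nash Equilibrium Seeking over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the best differential privacy compatible with exact Nash equilibrium seeking depends on the size and density of the network. All messages are observed and the players randomize independently. Two games are adjacent if they differ in one player's gradient, and only outside a ball of fixed radius about the equilibrium. For every compact product family of convex games with unique equilibria, and all but countably many radii, the least achievable $\delta$ at budget $\epsilon$ either is $\Theta(e^{-K\epsilon})$ for an integer $K$ or decays faster than every exponential. The integer has a combinatorial description and is the same on all uniformly strongly connected graph sequences. For scalar $N$-player aggregative games with $\kappa$-contractive responses and a sufficiently small radius, $K=N(1-\kappa)/(2\kappa)+O_\kappa(1)$. For $\kappa=1/2$ and $N\ge6$, it is exactly $\lfloor N/2\rfloor+2$. On the contractive games, a push-sum algorithm with Laplace noise attains the optimal exponent up to an additive $O_\kappa(1)$.

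**Index Terms.** Aggregative games, distributed Nash equilibrium seeking, differential privacy, lower bounds, time-varying digraphs.

## I. Introduction

In an aggregative game, each player's cost is determined by its own action and an average over the population. Players can reach a Nash equilibrium (NE) by exchanging estimates of this average, but the exchange exposes their cost functions.

Differential privacy measures this exposure. When adjacent problems may have different solutions, privacy costs accuracy [2]–[4]. Wang and Nedić [5] and Wang and Başar [6] therefore compare only costs that behave alike near the NE, with the aim of keeping exact convergence. Meng and Ma [7] study $(0,\delta)$-privacy under this kind of adjacency.

Chen and Ma [1] take the adjacency to time-varying digraphs, using push-sum and Laplace noise. In their Tables I and II, the per-iteration privacy budget falls as players are added and is unchanged as edges are added. These observations concern one algorithm. We ask whether they reflect a law for the best possible algorithm, and what that law is.

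The closest theory concerns private computation. Kushilevitz [8] and Beaver [9] characterized the finite two-party functions computable with no leakage beyond the output. Feigenbaum, Jaggard and Schapira [10] quantified such leakage by approximation ratios. He et al. [11] defined output constrained differential privacy, which resembles the present notion but assumes computationally bounded adversaries. None of these works determines the best $\delta$ at a given $\epsilon$ against an unbounded observer.

This paper makes three contributions, all for a fixed adjacency radius, independent randomness and a fully observed channel.

1. For compact product families with unique equilibria, and all but countably many radii, the optimal exponent of $\delta$ is the least weight of a finite *obstruction* (Theorem 2). In particular, it is an integer whenever it is finite.
2. For contractive aggregative games and small radii, this weight is computed exactly in one parameter range, and up to an additive constant depending on $\kappa$ in general (Theorem 4). At every fixed $\epsilon>0$, the optimal $\delta$ is $e^{-\Theta(N)}$ (Theorem 5).
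3. On those games, a push-sum algorithm that needs no network information beyond out-degrees has a nearly optimal exponent (Theorem 3).

The lower bound uses the product structure of transcripts [12] and a first-crossing argument in the spirit of frontier analysis [13]. The matching algorithm repeatedly applies the exponential mechanism [14] with a path-length score, a type of score used in [15].

## II. Preliminaries and Problem Description

### A. Graph Theory

Let $\mathcal T(l)$, $l\ge0$, be a deterministic sequence of digraphs with self-loops on $\{1,\dots,N\}$, where $N\ge2$. Let $N_j^+(l)$ be the set of out-neighbors of $j$. Put $B_{ij}(l)=1/|N_j^+(l)|$ for $i\in N_j^+(l)$, and $B_{ij}(l)=0$ otherwise.

*Assumption 1.* For some $D$, the union of $\mathcal T(kD),\dots,\mathcal T(kD+D-1)$ is strongly connected for every $k\ge0$.

*Lemma 1 [16, Corollary 2].* There are $C_1,c_1>0$ and $\lambda\in(0,1)$, depending only on $N$ and $D$, with the following property. In every product $B(r+k-1)\cdots B(r)$, each row sums to at least $c_1$, and entries of the same row differ by at most $C_1\lambda^k$.

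Here the cited result is applied to the sequence starting at time $r$, which satisfies Assumption 1 with $2D$.

A player *announces* a value by having everyone relay it, with the sender's label, for $N-1$ windows of length $D$. It then reaches all players.

### B. Problem Description of Games

Player $i$ chooses $q_i$ in a nonempty compact convex Euclidean set $U_i$ to minimize
$$J_i(q_i,\sigma(q)),\qquad \sigma(q)=\frac1N\sum_j\phi_j(q_j).$$
The maps $\phi_j$ are public. The cost is continuously differentiable in $q\in U=\prod_iU_i$ and convex in $q_i$.

The *type* of player $i$ is the partial gradient $q\mapsto\nabla_{q_i}[J_i(q_i,\sigma(q))]$. A game is a profile $G=(G_1,\dots,G_N)$ of types. Actions carry the maximum norm and types the supremum norm. Types of different players are regarded as distinct.

*Assumption 2.* The game lies in a public family $\mathcal G=\prod_i\mathcal G_i$, where each $\mathcal G_i$ is a compact set of types. Every $G\in\mathcal G$ has a unique NE $q^*(G)$.

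Writing $P_U$ for Euclidean projection, the NE is the unique zero of the residual
$$q-P_U[q-G(q)].\tag{1}$$
By compactness, $q^*$ is uniformly continuous on $\mathcal G$.

*Definition 1.* For $0<\kappa<1$, the *contractive family* $\mathcal G_\kappa$ has $U_i=[-2,2]$, $\phi_i(q_i)=q_i$ and
$$J_i=\tfrac12q_i^2-N\int_0^\sigma R_i(s)\,ds,$$
where the response $R_i:[-2,2]\to[-1,1]$ is any $\kappa$-Lipschitz function. Set
$$\Lambda=\frac{N(1-\kappa)}{2\kappa}.$$

In this family $G_i(q)=q_i-R_i(\sigma(q))$, so $G$ is $(1-\kappa)$-strongly monotone. Together with the Arzelà–Ascoli theorem, this gives Assumption 2. The NE is $q_i^*=R_i(s^*)$, where $s^*=\frac1N\sum_iR_i(s^*)$.

### C. Differential Privacy

In an *algorithm*, the players hold independent private random seeds. The messages and the action $q_i(l)$ of player $i$ are measurable functions of its type, its seed and the messages it has received. Seeds and messages lie in standard Borel spaces. The rules may depend on all public data, including the graph sequence.

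An algorithm is *exact* if $q(l)\to q^*(G)$ almost surely for every $G\in\mathcal G$. The adversary sees all messages but not the actions. Let $\mathbb P_G$ be the law of this infinite observation.

*Definition 2.* For $o>0$, games $G,G'\in\mathcal G$ are *$o$-adjacent* if they differ in at most one type and $G(q)=G'(q)$ whenever $\|q-q^*(G)\|<o$.

By (1), adjacent games have the same NE, so the relation is symmetric. In $\mathcal G_\kappa$ with $o\le1$, it says that the changed response is unchanged on $|s-s^*|<o$.

*Definition 3.* An algorithm is *$(\epsilon,\delta)$-private* if $\mathbb P_G(E)\le e^\epsilon\mathbb P_{G'}(E)+\delta$ for all events $E$ and all $o$-adjacent $G,G'$. Let $\delta_o^*(\epsilon)$ be the infimum of such $\delta$ over exact algorithms.

*Remark 1.* Definition 2 is the adjacency of [1], with the two gradients compared at the same point and the radius fixed. In [1] the radius may be arbitrarily small. Our lower bounds therefore apply there too, while our upper bounds need the fixed radius.

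The following object will determine $\delta_o^*$.

*Definition 4.* An *$o$-obstruction* consists of finite sets $V_i\subseteq\mathcal G_i$ and a height $h(F)\in\{0,1,\dots\}$ for each of their types. With $V=\prod_iV_i$ and $h(G)=\sum_ih(G_i)$, we require:

1. Each $V_i$ has exactly one type of height zero, its *root*.
2. Each other $F\in V_i$ is assigned a *witness* $G\in V$ such that $h(G_i)<h(F)$ and $G$ is $o$-adjacent to $(F,G_{-i})$. The type $G_i$ is the *parent* of $F$.
3. The map $q^*$ is not constant on $V$.

The *weight* is the largest value of $h(G)$ over the witnesses. Let $K(o)$ be the least weight, with $K(o)=\infty$ if there is no obstruction.

Weight zero would make all types agree with their roots at the root NE, contrary to condition 3. Hence $K(o)\ge1$. Also, $K(o)$ is nondecreasing in $o$. Replacing each height by the number of parent steps to the root does not increase the weight.

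*Remark 2.* Take $N=6$ and $\kappa=1/2$. Give every player the root $-s/2$ and the two responses
$$R^+(s)=\max\{-s/2,\ s/2+3/8\},\qquad R^-(s)=-R^+(-s)$$
of height one. If five players use $R^-$ and the sixth uses its root, then $s^*=-15/32$. Since $R^+$ equals the root on $s\le-3/8$, this game is a witness for $R^+$. By symmetry we obtain an obstruction of weight $5$ for $o\le3/32$.

## III. Differentially Private NE Seeking Algorithm Design

The first algorithm takes an integer $K\ge1$, a number $\gamma\in(0,1)$, and a partition $\mathcal C_i$ of each $\mathcal G_i$ into finitely many nonempty *cells*. Two cell profiles are *linked* if they differ in exactly one coordinate and contain $o$-adjacent games.

The players maintain a public state of functions $H_i:\mathcal C_i\to\{0,\dots,K,\infty\}$. Write $H(c)=\sum_iH_i(c_i)$. As shown below, $\gamma^{H(c)}$ is the likelihood of the profile $c$ up to a bounded factor.

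Let $H_i(a)<\infty$. A *path from $a$* is a sequence $a=u_0,\dots,u_m$ in $\mathcal C_i$ such that, for each $t<m$, some $c_{-i}$ satisfies
$$(u_t,c_{-i})\text{ is linked to }(u_{t+1},c_{-i}),\qquad H_i(a)+t+\sum_{j\ne i}H_j(c_j)\le K-1.\tag{2}$$
Let $H_i^a(u)$ be $H_i(a)$ plus the least length of a path from $a$ to $u$, or $\infty$ if there is none. Its finite values are at most $K$. Player $i$ is *settled* if $H_i=H_i^a$ for some $a$.

**Algorithm 1.** Start with $H_i\equiv0$ for all $i$.

*Step 1.* While some player is unsettled, let $i$ be the first such player and let $u$ be its true cell. It announces a cell $a$ with $H_i(a)<\infty$, drawn with probability proportional to $\gamma^{H_i^a(u)}$, where $\gamma^\infty=0$. Everyone replaces $H_i$ by $H_i^a$.

*Step 2.* Let $Q$ be the closure of the set of equilibria of games whose cell profile has $H(c)<\infty$. Fix a dense sequence $p_1,p_2,\dots$ in $Q$, determined by $Q$. At stage $k$, each player announces $G_i(p_k)$. It then plays its component of the first point among $p_1,\dots,p_k$ that minimizes the norm of (1).

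The second algorithm is for $\mathcal G_\kappa$. Its only parameter is an arbitrary noise scale $b>0$.

**Algorithm 2.** Start with $\hat\sigma_i(1)=0$. Stage $k=1,2,\dots$ has two steps.

*Step 1.* Player $i$ plays $R_i(\hat\sigma_i(k))$ and forms
$$v_i(k)=R_i(\hat\sigma_i(k))+(b/k)\zeta_i(k),$$
where the $\zeta_i(k)$ are independent with density $e^{-|\zeta|}/2$.

*Step 2.* Starting from $z=v(k)$ and $w=\mathbf 1$, the players run $k$ rounds of $z\leftarrow B(l)z$, $w\leftarrow B(l)w$. They set $\hat\sigma_i(k+1)=P_{[-1,1]}[z_i/w_i]$.

*Remark 3.* Algorithm 1 serves to identify the optimum. It needs labels and knowledge of $N$, $D$, $o$ and $\mathcal G$, and its constants are very large. Algorithm 2 combines push-sum [16] with decaying Laplace noise, as used in [2], and needs none of this information.

## IV. Convergence Analysis of the Algorithms

Put $L=(K+1)\sum_i|\mathcal C_i|$ and $A=(\max_i|\mathcal C_i|)^L$.

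*Lemma 2.* Step 1 of Algorithm 1 ends after at most $L$ announcements. Every state reached satisfies
$$H(c')\le H(c)+1\quad\text{whenever }c,c'\text{ are linked and }H(c)\le K-1.\tag{3}$$
If a complete record $\tau$ of Step 1 ends in the state $H^\tau$, then every game $G$ with cell profile $c$ satisfies
$$A^{-1}\gamma^{H^\tau(c)}\le\mathbb P_G(\tau)\le\gamma^{H^\tau(c)}.\tag{4}$$

*Proof:* The initial state satisfies (3). Suppose the current state does. Along a path from $a$, (2) and (3) give $H_i(u_t)\le H_i(a)+t$ by induction on $t$. Hence $H_i^a\ge H_i$.

Now replace $H_i$ by $H_i^a$. For a link in coordinate $i$, (3) holds because a shortest path to $c_i$ can be extended to $c_i'$. For a link in coordinate $j\ne i$, the old value of $H(c)$ was also at most $K-1$, so $H_j(c_j')\le H_j(c_j)+1$. Thus (3) is preserved.

The announcing player is unsettled, so some entry of the state strictly increases. Each entry can increase at most $K+1$ times, which gives the bound $L$.

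Finally, $H_i^a(u)\ge H_i(u)=H_i^u(u)$. The normalizing sum in Step 1 therefore lies between $\gamma^{H_i(u)}$ and $|\mathcal C_i|\gamma^{H_i(u)}$. So $a$ is announced with probability $\gamma^{H_i^a(u)-H_i(u)}$ times a factor in $[1/|\mathcal C_i|,1]$. Multiplying these probabilities gives (4). ∎

For Algorithm 2, define
$$\Delta_k=\max_i|\hat\sigma_i(k)-s^*|\le2,\qquad \Gamma_k=\sum_i|\zeta_i(k)|,\qquad \eta_k=NC_1\lambda^k/c_1.$$

*Lemma 3.* Algorithm 2 satisfies
$$\Delta_{k+1}\le\kappa\Delta_k+\eta_k+(1+\eta_k)\frac{b\,\Gamma_k}{Nk}.\tag{5}$$

*Proof:* By Lemma 1, $z_i/w_i=\sum_jW_{ij}v_j(k)$ for a row-stochastic matrix $W$ with $|NW_{ij}-1|\le\eta_k$. Thus $z_i/w_i-s^*$ equals
$$\sum_jW_{ij}\big(R_j(\hat\sigma_j(k))-R_j(s^*)\big)+\sum_j\Big(W_{ij}-\frac1N\Big)q_j^*+\frac bk\sum_jW_{ij}\zeta_j(k).$$
These terms are bounded by the three terms of (5). Projection does not increase the error. ∎

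*Theorem 1.* Under Assumptions 1 and 2, Algorithm 1 is exact. Under Assumption 1, Algorithm 2 is exact on $\mathcal G_\kappa$.

*Proof:* By (4), the true cell profile almost surely ends with $H(c)<\infty$, so $q^*(G)\in Q$. The smallest residual in Step 2 therefore tends to zero. Every limit point of the actions is a zero of (1), and hence equals $q^*(G)$.

For Algorithm 2, the Borel–Cantelli lemma gives $\Gamma_k/k\to0$ almost surely. Then (5) gives $\Delta_k\to0$. ∎

## V. Differential Privacy Analysis

Assumptions 1 and 2 hold from now on. We first show that an obstruction limits every algorithm.

*Lemma 4.* Suppose an $o$-obstruction has weight at most $K$ and has $M$ non-root types in total. Then, for all $\epsilon\ge0$,
$$\delta_o^*(\epsilon)\ge\frac{e^{-K\epsilon}}{e(K+1)M}.$$

*Proof:* Fix an exact $(\epsilon,\delta)$-private algorithm. Order its messages by time and then by sender, and let $\tau_t$ be the first $t$ of them.

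Each message is a function of one player's type and seed and of earlier messages. By induction on $t$, the following hold for $G\in V$.

- Given $\tau_t$, the seeds are independent, and the conditional law of seed $i$ depends on $G$ only through $G_i$.
- The law of $\tau_t$ has a density $\prod_i\psi_i^t(\tau_t,G_i)$, with $\psi_i^0=1$. Each message changes only its sender's factor.

A common dominating measure is built by summing, at each message, the sender's conditional laws over its finitely many types.

Let $\mathbb P_0$ be the law under the root game. On prefixes of positive root density, let $Z_t(F)$ be the factor of $F$ divided by the factor of its root. For every event $E$ consisting of such prefixes,
$$\mathbb P_G(E)=\mathbb E_0\Big[\mathbf 1_E\prod_iZ_t(G_i)\Big].\tag{6}$$
Put $\gamma=e^{-\epsilon}K/(K+1)$. Call a type $F$ *low* at $t$ if $Z_t(F)<\gamma^{h(F)}$. Let $T$ be the first $t$ at which some type is low.

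We claim that $\mathbb P_0(T<\infty)=1$. There are $i$ and $G,G'\in V$ with $G_i=G_i'$ and $q_i^*(G)\ne q_i^*(G')$. Otherwise each $q_i^*$ would depend only on player $i$'s type. It would take the same value at a type and its parent, so $q^*$ would be constant on $V$.

Let $\pi_l$ be the conditional probability, given the messages through time $l$, that $q_i(l)$ is closer to $q_i^*(G)$ than to $q_i^*(G')$. Since $G_i=G_i'$, this is the same function of the messages in both games. By (6) and exactness,
$$\gamma^{\max\{h(G),h(G')\}}\,\mathbb P_0(T=\infty)\le\mathbb E_G[1-\pi_l]+\mathbb E_{G'}[\pi_l]\longrightarrow0.$$
This proves the claim.

At $T$, all low types belong to the last sender, and no root is low. Select a low type of least height, breaking ties by a fixed order. Some type $F$, say of player $i$, is selected on an event $E$ with $\mathbb P_0(E)\ge1/M$.

Now let $G$ be the witness of $F$, and let $G'=(F,G_{-i})$. On $E$, no component of $G$ is low at $T$, and $Z_T(F)<\gamma^{h(F)}\le\gamma Z_T(G_i)$. Apply (6) to $E\cap\{T=t\}$ and sum over $t$. This gives
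$$\mathbb P_G(E)\ge\gamma^K/M,\qquad \mathbb P_{G'}(E)\le\gamma\,\mathbb P_G(E).$$
Hence $\delta\ge(1-e^\epsilon\gamma)\gamma^K/M$. The result follows from $(K/(K+1))^K\ge1/e$. ∎

Conversely, if there is no light obstruction, Step 1 of Algorithm 1 cannot stop before it has located the NE.

*Lemma 5.* Let $0<o'<o$, and let $K$ be an integer with $1\le K\le K(o')$. There are partitions for which $\operatorname{diam}Q<o$ in every final state of Step 1.

*Proof:* Suppose not. For each $\nu$, take partitions into cells of diameter at most $1/\nu$ and a final state with $\operatorname{diam}Q\ge o$. In that state $H_i=H_i^{a_i}$ for some $a_i$. Call $H_i(u)-H_i(a_i)$ the *level* of $u$. Only $a_i$ has level zero.

For $0\le t\le K$, let $W_i^\nu(t)$ be the closure of the union of the cells of level at most $t$. The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff metric. Passing to a subsequence, we may assume that $W_i^\nu(t)\to W_i(t)$ for all $i$ and $t$.

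The limits increase with $t$, and $W_i(0)$ is a single type. Moreover, $\prod_iW_i(K)$ contains two games with different equilibria. For $F\in W_i(K)$, put $h(F)=\min\{t:F\in W_i(t)\}$.

Suppose $h(F)>0$. Then $F$ is a limit of types in cells of level at most $h(F)$, and these levels are eventually positive. Apply (2) to the last step of a shortest path to each such cell. We obtain $o$-adjacent games $G^\nu$ and $(F^\nu,G^\nu_{-i})$ with $F^\nu\to F$. The cell of $G_i^\nu$ has level below $h(F)$, and the levels of the cells of $G^\nu$ sum to at most $K-1$.

Along a subsequence these levels are constant and $G^\nu\to G$. By continuity of $q^*$,
$$h(G_i)<h(F),\qquad h(G)\le K-1,\qquad G_i=F\ \text{ on }\ \|q-q^*(G)\|<o.$$
Fix one such witness for each $F$. We now have all the properties of an obstruction except finiteness.

Choose $\xi>0$ so that changing every type by at most $\xi$ moves the NE by at most $o-o'$. Put into $V_i$:

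- a finite $\xi$-net of each $W_i(t)$, chosen inside that set;
- the $i$-th components of two games with different equilibria;
- all ancestors of these types.

This set is finite because heights decrease along parents.

In the witness of each non-root $F\in V_i$, replace every $G_j$ with $j\ne i$ by a net point of $W_j(h(G_j))$ within distance $\xi$. Heights do not increase, and $F$ agrees with its parent within distance $o'$ of the new NE. This gives an $o'$-obstruction of weight at most $K-1$, contrary to $K\le K(o')$. ∎

Call $o$ *regular* if $K(o')=K(o)$ for some $0<o'<o$. Any other radius is the smallest point of a level set of $K(\cdot)$, so there are at most countably many of them.

*Theorem 2.* Let Assumptions 1 and 2 hold.

1. If $0<o'<o$ and $K$ is an integer with $1\le K\le K(o')$, then $\delta_o^*(\epsilon)\le Ce^{-K\epsilon}$ for all $\epsilon\ge0$, with $C$ independent of $\epsilon$.
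2. If $o$ is regular and $K(o)<\infty$, there are $c,C>0$ such that
$$c\,e^{-K(o)\epsilon}\le\delta_o^*(\epsilon)\le C\,e^{-K(o)\epsilon}\qquad\text{for all }\epsilon\ge0.$$
3. If $o$ is regular and $K(o)=\infty$, then $\delta_o^*$ decays faster than every exponential.

*Proof:* Parts 2 and 3 follow from part 1 and Lemma 4. For part 1, take the partitions of Lemma 5 and $C=A^{K+1}$. The bound is trivial when $\epsilon\le\ln A$. Otherwise run Algorithm 1 with $\gamma=Ae^{-\epsilon}$.

Let $G,G'$ be $o$-adjacent. Their cell profiles $c,c'$ are equal or linked. If a record $\tau$ has $H^\tau(c)\le K-1$, then (3) and (4) give
$$\mathbb P_{G'}(\tau)\ge A^{-1}\gamma^{H^\tau(c)+1}\ge e^{-\epsilon}\mathbb P_G(\tau).$$
After such a record, $Q$ contains $q^*(G)$ and has diameter below $o$. Thus $G=G'$ on $Q$, and all later messages are identical in the two games.

There are at most $A$ records. By (4), those with $H^\tau(c)\ge K$ have total $\mathbb P_G$-probability at most $A\gamma^K=Ce^{-K\epsilon}$. ∎

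In case 2, the least budget that permits a given $\delta$ is therefore $\ln(1/\delta)/K(o)+O(1)$ as $\delta\to0$.

*Theorem 3.* Let Assumption 1 hold, and let $0<o\le1$ and $0<\alpha<\Lambda$. There is a constant $C$ such that Algorithm 2 is $(\epsilon,Ce^{-\alpha\epsilon})$-private on $\mathcal G_\kappa$ for all $\epsilon\ge0$.

*Proof:* All messages are fixed functions of the values $v_j(k)$. Each $\hat\sigma_j(k)$ is a fixed function of the values from earlier stages. Adjacent responses differ at $s$ by at most $2\kappa(|s-s^*|-o)_+$. Hence the log-likelihood ratio of the values in any initial set of stages is at most
$$\mathcal L=2\kappa\sum_{k\ge1}a_k,\qquad a_k=\frac kb(\Delta_k-o)_+.$$
It follows that
$$\mathbb P_G(E)\le e^\epsilon\mathbb P_{G'}(E)+\mathbb P_G(\mathcal L>\epsilon)\tag{7}$$
for events depending on finitely many stages. The monotone class theorem extends (7) to all events.

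Since $\alpha<\Lambda$, we can choose $\beta\in(1,1/\kappa)$ with
$$t:=\frac{2\kappa\alpha\beta^2}{N(1-\beta\kappa)}<1.$$
Choose $k_0$ so that $1+1/k\le\beta$, $1+\eta_k\le\beta$ and $\eta_k\le(1-\kappa)o/2$ for $k\ge k_0$. Put $c=N(1-\kappa)o/(2\beta b)$. Subtracting $o$ from (5) gives
$$a_{k+1}\le\beta\kappa\,a_k+\frac{\beta^2}N(\Gamma_k-ck)_+,\qquad k\ge k_0.$$
Sum this inequality and use $a_k\le2k/b$ for $k\le k_0$. We get
$$\alpha\mathcal L\le C_0+t\sum_k(\Gamma_k-ck)_+,$$
where $C_0$ does not depend on the game.

The $\Gamma_k$ are independent, with $\mathbb Ee^{t\Gamma_k}=(1-t)^{-N}$. Therefore
$$\mathbb E_Ge^{\alpha\mathcal L}\le e^{C_0}\prod_{k\ge1}\big(1+(1-t)^{-N}e^{-tck}\big)<\infty.$$
Markov's inequality and (7) finish the proof. ∎

## VI. Evaluation across Network Density and Size

### A. Network Density

The answer for density is elementary, because every link is observed.

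*Proposition 1.* The function $\delta_o^*$ is the same for all graph sequences satisfying Assumption 1.

*Proof:* An algorithm for one sequence can be run on another by announcing all messages of each simulated round. Exactness is preserved. The new observation is a fixed function of the old one, so privacy is preserved as well. ∎

### B. Network Size

We now estimate $K(o)$ for $\mathcal G_\kappa$. Put $\theta=1/(\Lambda+1)$, and fix a reference profile $q^0$ with mean $s^0$. Extend responses to $\mathbb R$ by constants. To a response $R$ of player $j$, attach the curve
$$x(s)=\frac{R(s)-q_j^0-\kappa(s-s^0)}{2\kappa},\qquad y(s)=\Lambda(s-s^0)-x(s).$$

The function $R$ is $\kappa$-Lipschitz exactly when $x$ is nonincreasing and $1$-Lipschitz. In that case $y$ is strictly increasing and $(1/\theta)$-Lipschitz. The curve is then the graph $x=f(y)$ of a nonincreasing $\theta$-Lipschitz function. Conversely, each such $f$ defines a $\kappa$-Lipschitz $R:\mathbb R\to\mathbb R$, through the increasing bijection $s=s^0+(y+f(y))/\Lambda$.

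At an equilibrium, $S:=\sum_jx_j$ equals $\Lambda(s^*-s^0)$. Thus
$$x_j=f_j(y_j),\qquad y_j=S-x_j=\sum_{k\ne j}x_k.\tag{8}$$

*Lemma 6.* For an integer $n>\Lambda+1$, put
$$p=\Big\lceil\frac n{N-1}\Big\rceil,\qquad o_0=\frac{n-\Lambda-1}{Np}\Big(\frac\Lambda{\Lambda+1}\Big)^2.\tag{9}$$
For $0<o\le o_0$, the family $\mathcal G_\kappa$ has an $o$-obstruction of weight at most $n+p-1$ with at most $2(n+p)$ non-root types.

*Proof:* Take $q^0=0$ and $\omega=\Lambda^2/(Np)$. Since $Np\ge n+p$, there are integers $0\le m_j\le p$ with sum $n+p$. For player $j$ and $0\le t\le m_j$, define
$$\ell_t(y)=\begin{cases}\theta t\omega,&m_j-t\text{ even},\\ \theta(t\omega-y),&m_j-t\text{ odd},\end{cases}\qquad f_t^+=\max_{r\le t}\ell_r,\qquad f_t^-(y)=-f_t^+(-y).$$
Give $f_t^\pm$ height $t$. The root is $f_0^+=f_0^-$.

For $t\ge1$, we have $\ell_t\le\ell_{t-1}$ on one of the half-lines $y\ge\omega$ and $y\le-\omega$. Hence each $f_t^\pm$ agrees with $f_{t-1}^\pm$ on one of these half-lines.

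Also, $f_{m_j}^+\ge\theta m_j\omega$ everywhere. If every $j\ne i$ uses $f_{m_j}^+$, then (8) gives
$$y_i\ge\theta(n+p-m_i)\omega\ge\theta n\omega>\omega,$$
whatever the type of $i$. If they all use $f_{m_j}^-$, then $y_i\le-\theta n\omega$.

One of these two choices, together with $f_{t-1}^\pm$ for player $i$, is therefore a witness for $f_t^\pm$. Its height is at most $n+p-1$. The two responses agree for $|s-s^*|\le\theta(\theta n-1)\omega=o_0$. The NE is not constant, because it determines $y_i$ and both signs occur.

It remains to meet the range restriction on responses. At $s=0$ we have $x=f(-x)$, so $|x|\le|f(0)|/(1-\theta)\le p\omega/\Lambda$. Thus
$$|R(0)|\le2\kappa p\omega/\Lambda=1-\kappa.$$
By contraction, all the equilibria lie in $[-1,1]^N$. Restricting the responses to $[-2,2]$ and clipping them to $[-1,1]$ preserves the equilibria and the agreements. Should two types of a player coincide, keep one of least height. ∎

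*Lemma 7.* If $\Lambda\ge3$ and $0<o\le1$, then $K(o)\ge\lfloor\Lambda\rfloor+2$ for $\mathcal G_\kappa$.

*Proof:* Suppose an obstruction has weight at most $m=\lfloor\Lambda\rfloor+1$. Then $m\ge4$ and $\theta m\le1$. We may assume that heights count parent steps. Let $q^0$ be the root NE, so that all roots have $f(0)=0$.

*Equilibrium estimates.* In any game, write $d_j=|f_j(0)|$. By (8),
$$x_j\le d_j+\theta(x_j-S)_+.\tag{10}$$
Consequently,
$$S\ge0\ \Rightarrow\ x_j\le\frac{d_j}{1-\theta},\qquad\qquad S\ge d_j\ \Rightarrow\ x_j\le d_j.\tag{11}$$
If $y_i\ge0$, then also
$$S=y_i+f_i(y_i)\ge(1-\theta)y_i-d_i.\tag{12}$$
For $y_i\ge0$, use (12) when $S<0$, and sum the first bound of (11) when $S\ge0$. Together with the symmetry $(x,y)\mapsto(-x,-y)$, this gives
$$(1-\theta)|y_i|\le\max\Big\{d_i,\ \sum_{j\ne i}d_j\Big\}.\tag{13}$$

*Growth along parents.* For a non-root type $F$ of player $i$, let $y(F)$ be the value of $y_i$ at the NE of its witness. Let $Y$ be the maximum of $|y(F)|$ over $1\le h(F)\le m$. Suppose $Y>0$.

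The functions $f$ of $F$ and of its parent agree near $y(F)$, and their difference is $\theta$-Lipschitz. Their values at zero therefore differ by at most $\theta|y(F)|$, and by strictly less than $\theta Y$. Hence
$$|f(0)|<\theta h(F)Y\qquad\text{for }1\le h(F)\le m.\tag{14}$$

We need a stronger bound at height $m$. A type of that height has an ancestor $F$ of height $3$. In the witness of $F$, the parent has height $2\le m-2$, and the other heights sum to at most $m-2$. By (13) and (14),
$$|y(F)|\le\frac{1-2\theta}{1-\theta}Y<(1-\theta)Y.$$
Thus every type of height $m$ satisfies
$$|f(0)|<\theta(m-1)Y+\theta(1-\theta)Y\le(1-\theta^2)Y.\tag{15}$$

*The extremal witness.* Take a witness attaining $Y$. By symmetry assume $y_i=Y$. Its heights $h_j$ satisfy $\sum_jh_j\le m$ and $h_i\le m-1$. By (12) and (14),
$$S\ge(1-\theta-\theta h_i)Y\ge\theta(m-1-h_i)Y\ge0.$$

If $h_j\le m-1-h_i$ for all $j\ne i$, then $d_j\le S$ for these players. By (11) and (14),
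$$Y=\sum_{j\ne i}x_j\le\sum_{j\ne i}d_j<\theta mY\le Y,$$
which is impossible.

So some $j\ne i$ has $h_j=m-h_i$, and all players other than $i$ and $j$ use their roots. By (11) those players have $x\le0$, so $x_j\ge Y$. There are two cases.

- If $h_i\ge1$, then (11) and (14) give $x_j<\theta(m-1)Y/(1-\theta)\le Y$, a contradiction.
- If $h_i=0$, then $h_j=m$ and $S\ge(1-\theta)Y$. Now (10) gives $d_j\ge(1-\theta)x_j+\theta(1-\theta)Y\ge(1-\theta^2)Y$, contradicting (15).

Therefore $Y=0$, and all types of height at most $m$ have $f(0)=0$. For a type of player $j$, this means $R(s^0)=q_j^0$. Every witness thus has NE $q^0$. By adjacency, every type in the obstruction has $f(0)=0$. Then $q^*$ is constant on $V$, contrary to Definition 4. ∎

*Theorem 4.* Let Assumption 1 hold, and consider $\mathcal G_\kappa$ with $\Lambda\ge3$. Put $n=\lfloor\Lambda\rfloor+2$, and define $p$ and $o_0$ by (9). For $0<o\le o_0$,
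$$n\le K(o)\le n+p-1,$$
and there is a constant $C$ such that
$$\frac{e^{-(n+p-1)\epsilon}}{2e(n+p)^2}\le\delta_o^*(\epsilon)\le Ce^{-n\epsilon}\qquad\text{for all }\epsilon\ge0.$$
In particular, if $3\le\Lambda<N-2$, then $p=1$ and
$$\delta_o^*(\epsilon)=\Theta\big(e^{-(\lfloor\Lambda\rfloor+2)\epsilon}\big).$$

*Proof:* Lemmas 6 and 7 bound $K(o)$. Lemmas 4 and 6 give the lower bound on $\delta_o^*$. Lemma 7 at radius $o/2$ and Theorem 2(1) give the upper bound. ∎

The number $p$ is bounded in terms of $\kappa$ alone. Thus $K(o)=\Lambda+O_\kappa(1)$ for $o\le o_0$; when $\Lambda<3$ this follows from Lemma 6 alone. Algorithm 2 is therefore optimal up to an additive $O_\kappa(1)$ in the exponent. For $\kappa>1/3$, the exact formula holds for all large $N$. Table I evaluates the results at the network sizes used in [1].

**Table I.** Values for $\kappa=1/2$ and $0<o\le0.02$.

| Number of players | 6 | 10 | 17 |
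|---|---|---|---|
| Optimal exponent $K(o)$ | 5 | 7 | 10 |
| Algorithm 2 attains every exponent below | 3 | 5 | 8.5 |
| Lower bound on $\epsilon$ at $\delta=10^{-9}$ | 3.08 | 2.12 | 1.42 |

The constant $C$ in Theorem 4 depends on $N$. The last theorem shows that size also helps when the budget is held fixed.

*Theorem 5.* For each $\kappa\in(0,1)$ there is $o_1>0$ with the following property. For fixed $0<o\le o_1$ and $\epsilon>0$, the family $\mathcal G_\kappa$ under Assumption 1 has $\delta_o^*(\epsilon)=e^{-\Theta(N)}$ as $N\to\infty$.

*Proof:* Apply Lemma 6 with $n=\lceil2\Lambda\rceil+2$. Then $p=O_\kappa(1)$, and $o_0\ge\Lambda^2/(Np(\Lambda+1))$ is bounded below by some $o_1\in(0,1)$ independent of $N$. The weight and the number of types are $O_\kappa(N)$. Lemma 4 gives $\delta_o^*(\epsilon)\ge e^{-O(N)}$.

For the upper bound, run Algorithm 2 with $b=2\kappa/(\epsilon(1-\kappa)^2)$, but announce the values $v_i(k)$ and average them exactly. With $\bar\zeta_k=\frac1N\sum_i\zeta_i(k)$, we have
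$$\Delta_1\le1,\qquad \Delta_{k+1}\le\kappa\Delta_k+(b/k)|\bar\zeta_k|.$$
This algorithm is exact, and (7) still applies.

Put $\chi=(1-\kappa)o/b$. If $|\bar\zeta_k|\le\chi k$ for all $k$, then $(\Delta_k-o)_+\le\kappa^{k-1}$. On this event,
$$\mathcal L\le\frac{2\kappa}b\sum_kk\kappa^{k-1}=\epsilon.$$
Choose $t\in(0,1)$ so small that $r=e^{-t\chi}/(1-t^2)<1$. Chernoff's bound gives $\mathbb P(|\bar\zeta_k|>\chi k)\le2r^{Nk}$. By (7), $\delta_o^*(\epsilon)\le2r^N/(1-r)$, and $r$ does not depend on $N$. ∎

*Remark 4.* For every $N\ge2$ and $\kappa\in(0,1)$, Lemmas 4 and 6 give $\delta_o^*(\epsilon)>0$ for small $o$ and all finite $\epsilon$. The games in $\mathcal G_\kappa$ satisfy the game assumptions of [1]. Hence the exact convergence and the finite infinite-horizon pure privacy budget asserted in Theorems 1 and 2 of [1] cannot both hold. The convergence proof there uses a divergent sum of step sizes, whereas its Assumption 5 requires that sum to be finite.

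## VII. Conclusion

For compact product families with unique equilibria, a regular adjacency radius, independent randomness and a fully observed channel, the optimal privacy exponent of exact NE seeking is the least weight of an obstruction. Network density does not affect it. For contractive aggregative games at small radius, it grows linearly with the number of players, and it equals $\lfloor\Lambda\rfloor+2$ when $3\le\Lambda<N-2$. Outside that range it has been evaluated only up to an additive constant depending on $\kappa$. It remains open whether a computationally efficient algorithm attains the exact exponent.
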